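# The typical number of Nash equilibria in two-player games with independent Gaussian payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponential growth rate of the typical number of Nash equilibria of a bimatrix game with independent Gaussian payoffs, when the numbers of pure strategies tend to infinity in any fixed ratio. Square games are included. The rate is the value of a variational problem over one-dimensional distributions and hierarchical order parameters. The lowest level of the hierarchy gives Berg's replica-symmetric functional as an upper bound, and the typical number of equilibria is exponentially smaller than the expected number. We do not solve the variational problem or decide whether its optimum is replica symmetric, and we do not treat correlated payoffs.

---

A theory of strategic behaviour built on Nash equilibria makes sharp predictions only if the equilibria are few, or if most of them look alike. Both questions lead to a counting problem. In a bimatrix game two players with $N_1$ and $N_2$ pure strategies receive payoffs from $N_1\times N_2$ matrices $A$ and $B$. Mixed strategies $x_1,x_2$ form a Nash equilibrium (NE) if $x_1$ is supported on the largest entries of $Ax_2$, and $x_2$ on the largest entries of $B^Tx_1$. At least one NE always exists [1].

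For independent Gaussian payoffs the *expected* number of NE is known. Following Berg and Weigt [2], McLennan and Berg [3] proved that it is $\exp[N(0.2816\ldots+o(1))]$ in an $N\times N$ game. An exponentially large mean may however come from rare games. Berg [4] therefore asked for the *typical* number, and computed its entropy by the replica method under a replica-symmetric ansatz. Similar calculations have since been made for ecosystems and other non-reciprocal systems [5,6]. They are not rigorous, and the usual second moment method [7] applies only when the typical and the expected number have the same growth rate.

In this paper we prove that the entropy has a limit and give an exact expression for it, without assuming replica symmetry.

The proof builds on recent work on non-convex spin glasses. The upper bound uses Mourrat's contact-point argument [8]. The lower bound combines a cavity calculation [9] with concavity of the single-site functional, as was done by Chen, Issa and Mourrat [10] and, for the perceptron, in [11,12]. The idea of gaining concavity by prescribing the empirical distribution of the spins is due to Chen, Ho and Issa [13].

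These results do not cover games. The energy measuring the violation of the equilibrium conditions is not Gaussian, and each pure strategy is at once a variable and a constraint. Moreover a free energy only counts approximate solutions, and these need not lie near exact ones, since the Jacobian is nearly singular. We show that a large family of approximate equilibria nevertheless yields exact equilibria with the same entropy.

Section I describes the ensemble and Section II states the result. Section III gives the two bounds, and Section IV compares the result with the replica-symmetric and annealed expressions. Four auxiliary statements are proved in the appendices.

## I. The ensemble of games and the equilibrium condition

All entries of $A$ and $B$ are independent standard Gaussian variables. This is the case $\kappa=0$ of [4]. We denote a player by $P\in\{1,2\}$ and the opponent by $\bar P$.

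Almost surely the game is non-degenerate. A NE is then determined by its support $\sigma=(I_1,I_2)$, and $|I_1|=|I_2|$. Let $\mathcal N_k$ be the number of NE with $|I_P|=k$, and let $\mathcal N=\sum_k\mathcal N_k$. We first take $k\to\infty$ with $N_P\ge k$ and $N_P/k\to a_P\in[1,\infty)$.

Put $G_1=A/\sqrt k$ and $G_2=B^T/\sqrt k$, and rescale the strategies so that $|x_P|^2=k$. As in [4], one real variable $z$ encodes both the weight $x$ of a pure strategy and the payoff $u$ it would earn:
$$x=\max(z,0),\qquad u=t+\min(z,0).$$
Here $t$ is the player's payoff level. A NE is a choice of $t_P\in\mathbb R$ and $z_P\in\mathbb R^{N_P}$ such that
$$G_Px_{\bar P}=u_P,\qquad P=1,2. \tag{1}$$

We write $\varphi_v$ for the centred Gaussian density with covariance $v\,\mathrm{Id}$, and $\mu(h)=\int h\,d\mu$. "With high probability" means with probability tending to one. Constants $c,C$ do not depend on $k$.

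## II. The entropy of Nash equilibria as a variational problem

A *partition* $\zeta$ is a sequence $0=\zeta_0<\dots<\zeta_r<\zeta_{r+1}=1$ with $r\ge0$. A *path* on $\zeta$ is a non-negative, non-decreasing function $q$ on $[0,1)$ with constant value $q^l$ on $[\zeta_l,\zeta_{l+1})$.

Let $(\pi_\alpha)_{\alpha\in\mathbb N^r}$ be the Ruelle probability cascade with parameters $\zeta_1,\dots,\zeta_r$. Let $\alpha\wedge\alpha'$ be the level of the last common ancestor of two leaves. A *field with path* $q$ is a centred Gaussian family $w_\alpha$ with covariance $q^{\alpha\wedge\alpha'}$. For a positive function $Y_\alpha$ of the independent data along a branch, put
$$\mathcal C[Y]=\mathbb E\log\sum_\alpha\pi_\alpha Y_\alpha .$$
We use two standard facts ([14, Ch. 2], [15, Ch. 14]).

**(C1)** Set $X_r=\log Y$ and $X_{l-1}=\zeta_l^{-1}\log\mathbb E_le^{\zeta_lX_l}$, where $\mathbb E_l$ averages the data of level $l$. Then $\mathcal C[Y]=\mathbb EX_0$. In particular $\mathcal C$ is additive over independent factors. The moments of $\log\sum\pi_\alpha Y_\alpha-X_0$ are bounded in terms of $\zeta$.

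**(C2)** After reweighting by $Y$, two replicas still meet at level $l$ with averaged probability $\zeta_{l+1}-\zeta_l$. Let $y$ be a vector depending on the branch data and on a spin summed over in $Y$. Then the mean of $y\cdot y'$ given that the replicas meet at level $l$ is non-negative, non-decreasing in $l$, and at most the mean of $|y|^2$.

Let $w,\hat w$ be independent fields with paths $q,\hat q$, where $q^r<1$. Define
$$K_\alpha(z)=\varphi_{1-q^r}(u-w_\alpha)\exp\Big[x\hat w_\alpha-\frac{x^2}{2}\Big(\hat q^r-\int_0^1\hat q\Big)\Big],$$
$$\Psi_{a,t,\mu}(q,\hat q)=\inf_{h,\lambda}\Big\{a\,\mathcal C\Big[\int_{\mathbb R}K(z)\,e^{h(z)-\lambda x^2/2}dz\Big]-a\mu(h)+\frac\lambda2\Big\}. \tag{2}$$
The infimum is over bounded continuous $h$ and $\lambda>0$.

The probability measure $\mu$ is the prospective empirical law of $z$. We call it *admissible* for $a$ if it has a finite second moment and
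$$a\mu(z>0)\le1\le a\mu(z\ge0),\qquad a\mu(x^2)\le1 .$$
The last condition is an inequality because part of the norm of $x$ may sit on $o(k)$ coordinates.

For $t=(t_1,t_2)$ and admissible $\mu=(\mu_1,\mu_2)$ put
$$V(t,\mu)=\inf_{\zeta,q_1,q_2}\ \sup_{\hat q_1,\hat q_2}\ \sum_P\Big[\Psi_{a_P,t_P,\mu_P}(q_{\bar P},\hat q_P)-\frac12\int_0^1(1-q_P)\hat q_P\Big]-1. \tag{3}$$
All four paths are on $\zeta$, and $q_P^r<1$. Finally let $\Sigma(a_1,a_2)=\sup_{t,\mu}V(t,\mu)$.

**Theorem 1.** *Let all payoffs be independent standard Gaussian variables. If $N_P/k\to a_P\in[1,\infty)$, then*
$$\frac1k\log(1+\mathcal N_k)\to\max\{\Sigma(a_1,a_2),0\}.$$
*If $N_1\to\infty$ and $N_2/N_1\to\varrho\in[1,\infty)$, then*
$$\frac1{N_1}\log\mathcal N\to S(\varrho)=\sup_{0<p\le1}p\,\max\{\Sigma(1/p,\varrho/p),0\}. \tag{4}$$
*Both limits hold in probability and in mean.*

## III. Calculation of the typical number of equilibria

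### A. Smoothed systems and their overlaps

Fix a small $\varepsilon>0$ and put $b=1-\varepsilon^2$. We shall replace (1) by the weight
$$W=\prod_P\varphi_{\varepsilon^2}\big(u_P-\sqrt b\,G_Px_{\bar P}\big).$$

More generally, consider a finite reference measure on configurations with $|x_P|^2=k$ and $|u_P|^2\le Ck$. Give them the weight $\prod_P\varphi_{v_P}(u_P-f_P)$, where $v\le v_P\le1$. The $f_P$ are centred Gaussian fields, independent of the reference measure, with independent coordinates of variance at most one. We write $Z$ for the partition function and $\langle\cdot\rangle$ for the Gibbs average. A prime marks a second replica. Put
$$\xi_P=\frac{u_P-f_P}{v_P},\qquad R_P=\frac{x_P\cdot x_P'}k,\qquad \hat R_P=\frac{b\,\xi_{\bar P}\cdot\xi'_{\bar P}}k .$$

Let $\mathcal E=\sum_P|u_P-f_P|^2/2v_P$, and let $\bar{\mathcal E}$ be its mean under the normalized reference measure. Jensen's inequality gives $\langle\mathbf 1\{\mathcal E>L\}\rangle\le e^{\bar{\mathcal E}-L}$ and $\mathbb Ee^{c\bar{\mathcal E}}\le e^{Ck}$. Hence
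$$\mathbb E\langle\mathbf 1\{|\xi_P|^2>Lk\}\rangle\le e^{-cLk}\qquad(L\ge L_0), \tag{5}$$
with constants depending on $v$ but not on the reference measure.

This has two consequences. First, (C1) and the Gaussian Poincaré inequality give $\operatorname{Var}\log Z=O(k)$ in the systems used below. Second, suppose that the coordinates of $f_P$ are fields with path $q$, and that $v_P=1-q^r\ge v$. Gaussian integration by parts and (C2) show that passing to another such path $\tilde q$ changes $k^{-1}\mathbb E\log Z$ by at most
$$C(v)\,\|q-\tilde q\|_1 . \tag{6}$$

To control the overlaps we add a perturbation to the logarithm of the weight. Let $s_k=k^{3/8}$. Let $\chi(y)$ be $y$ times a smooth compactly supported function of $|y|^2$, chosen so that $|\chi|\le1$ and $\chi$ is a fixed positive multiple of $y$ for $|y|^2\le2L_0$. Consider the four vectors $x_P/\sqrt k$ and $\chi(\xi_P/\sqrt k)$.

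For $P=1,2$ put $H_P=s_k|\chi(\xi_P/\sqrt k)|^2$. For $j\ge3$ let $H_j$ be independent Gaussian tensors of degree at most $j$, evaluated on the four vectors. We choose them so that their covariances run through all monomials in the four scalar products. The perturbation is
$$\mathcal H_c=s_k\sum_j2^{-j}c_jH_j,\qquad c_j\in[1,3].$$
It changes $\mathbb E\log Z$ by $o(k)$, and $|\partial_{c_j}\mathbb E\log Z|\le6s_k^22^{-j}$.

**Lemma 2.** *Suppose that for every $j$ the second difference of $\mathbb E\log Z$ in $c_j$, with step $k^{-1/8}$, is $o(s_k^2k^{-1/8})$. Along a subsequence, the array of overlaps $(R_1,R_2,\hat R_1,\hat R_2)$ between replicas then converges in law and has a deterministic diagonal. There is a bounded function $\theta:[0,1)\to[0,\infty)^4$, non-decreasing in each coordinate, such that the off-diagonal part is the limit of the cascade arrays built from step approximations of $\theta$.*

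The proof is in Appendix A, where we also check that the perturbation is negligible in the calculations below.

### B. The upper bound

**Proposition 3.** *Let $V'>V(t,\mu)$. Then $(t,\mu)$ has a weak neighbourhood $\mathcal U$ such that, outside an event of exponentially small probability, at most $e^{kV'}$ equilibria of support size $k$ have their payoff levels and empirical laws in $\mathcal U$.*

*Proof.* Choose $\zeta,q_1,q_2$ for which the supremum in (3), including the term $-1$, is below $V'$. Let $\eta>0$ be small. We may assume $\|G_P\|\le C$, so that $|u_P|^2<Ck$ at every NE.

*Smoothing.* Fix a support and let $G$ be the corresponding $k\times k$ block of $G_P$. Consider the map $(x,t)\mapsto Gx-t\mathbf 1$, with $x$ on the sphere $|x|^2=k$. At a zero, its Jacobian is $\sqrt k$ times the product of the singular values of the $(k-1)\times k$ matrix obtained by projecting out $\mathbf 1$.

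The square of this product is distributed as a product of independent chi-square variables with $2,\dots,k$ degrees of freedom, each divided by $k$. Each fixed moment of the Jacobian, of order $m$, is therefore $e^{-mk/2+o(k)}$. So all these Jacobians are at most $e^{k(-1/2+\eta)}$, except with exponentially small probability.

Write $G_P=\sqrt b\,G_P^0+\varepsilon G_P^1$ with independent copies. Apply the Kac–Rice formula [16] to $G^1$, weighting each zero by its reciprocal Jacobian. By Markov's inequality the number of NE in $\mathcal U$ is at most
$$e^{k(-1+3\eta)}Z,\qquad Z=\int_{\mathcal U}W\,d\nu, \tag{7}$$
except with exponentially small probability. Here $W$ is formed with $G^0$. The measure $\nu$ is the sum over supports of surface measure for $x_P$ and Lebesgue measure for $t_P$ and the negative coordinates, restricted to $|u_P|^2<Ck$.

On the set $\|G^0_P\|\le C$, the function $\log Z$ is $C\sqrt k$-Lipschitz in the unit-variance entries. By Gaussian concentration it suffices to bound its mean.

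*Interpolation.* For $\tau\in[0,1]$ take
$$f_P=\sqrt{b\tau}\,G^0_Px_{\bar P}+\sqrt{b(1-\tau)}\,w_{P,\alpha},\qquad v_P=1-b\tau-b(1-\tau)q^r_{\bar P}.$$
As reference measure take $\pi_\alpha\,\nu$ on $\mathcal U$, multiplied by $\prod_P\exp(x_P\cdot\hat w_{P,\alpha}-k\hat q_P^r/2)$. The coordinates of $w_P$ and $\hat w_P$ are independent fields with paths $q_{\bar P}$ and $\hat q_P$.

Let $F(\tau,\hat q,c)$ be $k^{-1}\mathbb E\log Z$ for this system with the perturbation added. Since $v_P$ plus the variance of $f_P$ is constant, the diagonal terms cancel in Gaussian integration by parts. This leaves
$$\partial_\tau F=-\frac12\sum_P\mathbb E\big\langle(R_P-q_P^{\alpha\wedge\alpha'})\hat R_P\big\rangle+o(1),\qquad
\frac{\partial F}{\partial\hat q_P^l}=-\frac12\mathbb E\big\langle R_P\mathbf 1\{\alpha\wedge\alpha'=l\}\big\rangle. \tag{8}$$
By (C2) and (5), the conditional means of $\hat R_P$ given the level form a path $y_P$, bounded by a constant $M=M(\varepsilon)$.

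Now maximize
$$F+\frac12\sum_P\int q_P\hat q_P-\eta\tau-\frac{6s_k^2}k\sum_j2^{-j}(c_j-2)^2 \tag{9}$$
over $\tau$, $c$, and paths with $\hat q_P^r\le M(2-\tau)$. At a maximizer $|c_j-2|\le\frac12$. Maximality then bounds the second differences in Lemma 2 by $12s_k^2k^{-1/4}$, so the lemma applies.

Suppose that the maximizer has $\tau>0$ along a subsequence. We may decrease $\tau$ at unit speed while increasing $\hat q_P$ at speed $y_P$. By (8), the derivative of (9) in this direction is
$$\eta+\frac12\sum_P\mathbb E\operatorname{Cov}(R_P,\hat R_P\mid\alpha\wedge\alpha')+o(1),$$
where the covariance refers to the averaged two-replica law. By Lemma 2, $R_P$ and $\hat R_P$ are in the limit non-decreasing functions of one variable. Their covariance is thus non-negative under any conditioning. The derivative is positive, a contradiction.

So the maximum is at $\tau=0$. Comparing it with the value at $\tau=1$, $\hat q=0$, we obtain for $Z$ in (7)
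$$\frac1k\mathbb E\log Z\le\max_{\hat q\le2M}\Big\{\frac1k\mathcal C\Big[\int_{\mathcal U}\prod_{P,i}K(z_{P,i})\,d\nu\Big]-\frac12\sum_P\int(1-q_P)\hat q_P\Big\}+\eta+o(1). \tag{10}$$
Each coordinate now has its own fields, with paths $bq_{\bar P}$ and $\hat q_P$.

*Factorization.* By (6), replacing $bq$ by $q$ in (10) costs at most $C\varepsilon^2$, where $C$ depends on $q$ but not on $\varepsilon$ or $\hat q$. We fix $\varepsilon$ so that this is below $\eta$.

For each $\hat q\le2M$ choose nearly optimal $(h,\lambda)$ in (2). By continuity and compactness, finitely many choices keep the expression in (3) uniformly below $V'$ for all these $\hat q$. Take $\mathcal U$ so small that the empirical mean of each chosen $h$ is within $\eta$ of $\mu_P(h)$. For each player we may then insert in (10) the factor
$$\exp\Big[\sum_i\big(h(z_i)-\tfrac\lambda2x_i^2\big)-N_P\big(\mu_P(h)-\eta\big)+\tfrac\lambda2k\Big]\ge1 .$$

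Replace the factor of each coordinate by its supremum over the values of $t$ allowed in $\mathcal U$ and over dilations of $x$ by $1+O(1/k)$. We can then thicken the spheres to shells, at a cost $e^{o(k)}$, and drop all constraints. The integral factorizes by (C1). By dominated convergence the suprema cost arbitrarily little when $\mathcal U$ is small. With (7) and $\eta$ small, this proves the proposition. ∎

### C. The cavity calculation

For the lower bound we group the coordinates into blocks. Let $\mathcal O_P$ be a finite set of configurations of $d_P$ coordinates, called words, with $|x|^2=d$. We assume that a group of coordinate permutations acts transitively on $\mathcal O_P$, and that $d_P,|u|^2\le Cd$. Define
$$\psi_P(q,\hat q)=\frac1d\,\mathcal C\Big[\sum_{\mathcal O_P}\prod_{i\le d_P}K(z_i)\Big],\qquad
\Phi(q,\hat q)=\sum_P\Big[\psi_P(bq_{\bar P},\hat q_P)-\frac12\int(1-q_P)\hat q_P\Big],$$
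again with independent fields for the coordinates.

**Lemma 4.** *The function $\psi_P(q,\hat q)$ is concave in $\hat q$.*

The proof, which uses transitivity, is in Appendix B.

Let $k=nd$, and let $Z_n$ be the sum of $W$ over $\mathcal O_1^n\times\mathcal O_2^n$. Let $\mathcal Q_m$ be the finite set of pairs of paths on the uniform partition into $m$ intervals with values in $\{0,1/m,\dots,1\}$.

**Proposition 5.** *With a constant $C(\varepsilon)$ independent of $d$ and $m$,*
$$\liminf_{n\to\infty}\frac1{nd}\mathbb E\log Z_n\ge\min_{q\in\mathcal Q_m}\sup_{\hat q}\Phi(q,\hat q)-\frac{C(\varepsilon)}m .$$

*Proof.* We use the Aizenman–Sims–Starr scheme [17] for the perturbed systems. The *cavity system* has $n$ blocks per player and matrix entries of variance $1/((n+1)d)$. Adding independent Gaussian matrices gives the system of size $n$. Adding one word per player, with new rows and columns, gives the system of size $n+1$.

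In either case the field on the old rows is shifted by a vector $\Delta_P$. For each configuration its coordinates are independent $N(0,b/(n+1))$ variables. The weight is multiplied by $\exp(\xi_P\cdot\Delta_P-|\Delta_P|^2/2\varepsilon^2)$, and the second term in the exponent tends to the same constant in both cases. The change in the perturbation is negligible by Appendix A. Uniformly in $c$, therefore,
$$\mathbb E\log\frac{Z_{n+1}}{Z_n}=\mathbb E\log\Big\langle\prod_P\sum_{\mathcal O_P}\varphi_{\varepsilon^2}(u-\sqrt b\,Y_P)\,e^{x\cdot\hat Y_P}\Big\rangle-\mathbb E\log\langle e^{Y_0}\rangle+o(1). \tag{11}$$
The brackets refer to the cavity system. The coordinates of $Y_P$, those of $\hat Y_P$, and $Y_0$ are independent Gaussian fields. Their covariances are $R_{\bar P}$, $\hat R_P$ and $d\sum_PR_P\hat R_P$ respectively. By (5) the increments (11) are bounded.

Average over independent uniform $c_j$. The second differences in Lemma 2 are non-negative and have mean $O(s_k^2k^{-1/4})$. We can thus choose a subsequence and parameters $c(n)$ with two properties: Lemma 2 holds for the cavity system, and (11) tends to a limit $d\Lambda$ with
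$$\Lambda\le\liminf(nd)^{-1}\mathbb E\log Z_n .$$
Let $\theta=(q,\hat q)$ be given by Lemma 2, and let $\theta^{(j)}=(q^{(j)},\hat q^{(j)})$ be step approximations of it.

Averages such as those in (11) depend continuously on the law of the overlap array. This follows by truncating the fields and approximating the logarithm, or the reciprocal in a reweighted Gibbs average, by polynomials [14, Ch. 1 and 3]. The truncation is justified by (5). We may therefore evaluate (11) on cascades.

Let $\hat r_P$ be the diagonal value of $\hat R_P$. The variance not shared between replicas is integrated inside the bracket. On a cascade, the two averages in (11) are then
$$d\sum_P\Big[\psi_P(bq_{\bar P},\hat q_P)+\tfrac12\hat r_P-\tfrac12\int\hat q_P\Big]\qquad\text{and}\qquad\frac d2\sum_P\Big[\hat r_P-\int q_P\hat q_P\Big].$$
Hence $\Lambda=\lim_j\Phi(q^{(j)},\hat q^{(j)})$.

It remains to show that $\hat q$ maximizes $\Phi$. Fix any pair of paths $\hat q'$ and let the partitions of $\theta^{(j)}$ refine theirs. Let $m_P^{(j)}$ be the mean of $x\cdot x'/d$ for the new word, given the level in the reweighted cascade. By (C2) it is a path. Along a subsequence it converges in $L^1$ to a non-decreasing function $m_P$.

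The blocks of the system of size $n+1$ are exchangeable. For every bounded continuous function $f$ of the four overlaps, the new word therefore satisfies $\mathbb E\langle(x\cdot x'/d-R_P)f\rangle=0$. Passing to the limit gives
$$\int_0^1(m_P-q_P)f(\theta)=0 .$$
In particular $\int(m_P-q_P)\hat q_P=0$, and $q_P$ is the conditional mean of $m_P$ given $\theta$. The level sets of $\theta$ are intervals, and $m_P$ and $\hat q_P'$ are non-decreasing. Chebyshev's inequality on these intervals gives $\int(m_P-q_P)\hat q'_P\ge0$.

As in (8), the gradient of $\Phi$ in $\hat q_P$ is $\frac12(q_P-m_P)$. Lemma 4 now yields
$$\Phi(q^{(j)},\hat q')\le\Phi(q^{(j)},\hat q^{(j)})+\frac12\sum_P\int(q_P^{(j)}-m_P^{(j)})(\hat q'_P-\hat q_P^{(j)})\le\Lambda+o(1).$$
Finally choose $q^-\in\mathcal Q_m$ with $q^-\le q$ and $\|q_P-q_P^-\|_1\le2/m$. By (6), $\Phi(q^-,\hat q')\le\Lambda+C(\varepsilon)/m$ for every $\hat q'$. ∎

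### D. The lower bound

Fix $(t,\mu)$ with $V=V(t,\mu)>0$. Take $r=0$, $q=0$ and $\lambda=1+\hat q$ in (2) and (3). Jensen's inequality gives
$$V\le\sum_Pa_P\inf_h\Big[\log\int\varphi_1(u)\,e^{h-x^2/2}dz-\mu_P(h)\Big]. \tag{12}$$
Tall narrow bumps $h$ show that $\mu_P$ has no atoms.

Cut $[-L,L]$ into cells of length $\iota$, with $0$ as an endpoint, and add the two tails as cells. Regard each cell as a letter, represented by its endpoint nearest to $0$. Put $d_P=\max(d,\lfloor a_Pd\rfloor-1)$.

Let $\mathcal O_P$ consist of all arrangements of $d_P-1$ letters with prescribed counts, followed by one distinguished coordinate. Exactly $d-1$ letters are positive cells, only cells of positive mass are used, and the frequencies tend to the $\mu_P$-masses as $d\to\infty$. The distinguished coordinate has $u=t_P$ and the value $x>0$ which makes $|x|^2=d$. This is possible because rounding towards $0$ strictly lowers $\mu_P(x^2)$.

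**Lemma 6.** *Fix $\eta>0$ and finitely many pairs $(q,\hat q)$. If $\iota$ is small, then $L$ large, and then $d$ large, each of these pairs satisfies*
$$\psi_P(q,\hat q)+\frac{d_P}d\log\iota\ge\Psi_{a_P,t_P,\mu_P}(q,\hat q)-\eta .$$

**Proposition 7.** *Fix $V>0$, payoff levels $t$, and a function $\omega$ with $\omega(\delta)\to0$ as $\delta\to0$. Suppose that for every $\gamma>0$, with high probability, at least $e^{k(V-\gamma)}$ supports of size $k$ carry a point $z$ with the corresponding signs such that:*

- *$\big||x_P|^2-k\big|\le\gamma k$ and $|G_Px_{\bar P}-u_P|\le\gamma\sqrt k$ for both players;*
- *for every $\delta\ge\gamma$, at most $(\omega(\delta)+\gamma)k$ coordinates lie in $[-\delta,\delta]$.*

*Then for every $\eta>0$ we have $\mathcal N_k\ge e^{k(V-\eta)}$ with high probability.*

These statements are proved in Appendices C and D.

*Proof of Theorem 1.* Fix $\varepsilon$ and $\eta$, and take $m$ large. For each $q\in\mathcal Q_m$, choose $\hat q$ for which the expression in (3) at the paths $bq$ is at least $V-\eta$. Apply Lemma 6 to these pairs, with $\iota\ll\eta\varepsilon^2$. Since $1-q\le1-bq$, Proposition 5 gives
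$$\liminf\frac1{nd}\mathbb E\log\big(\iota^{n(d_1+d_2)}Z_n\big)\ge V+1-4\eta .$$

Take $n=\lfloor k/d\rfloor$. Replace each coordinate of a word by the interval of length $\iota$ extending outwards from its representative. The remaining $O(k/d)$ coordinates of the game range over $[1,2]$ or $[-2,-1]$, with signs chosen so that both supports have size $k$. This defines a union $\mathcal T$ of disjoint boxes, on which $|z|^2\le Ck$.

Moving within a box changes $\log W$ by $O(\iota k/\varepsilon^2)+o(k)$ on the rows belonging to blocks. By Jensen's inequality, each remaining row costs $O(\varepsilon^{-2})$ in expectation. For large $d$, concentration gives with high probability
$$\int_{\mathcal T}W\,dz\ge e^{k(V+1-5\eta)}. \tag{13}$$

Points with $|u_P-\sqrt b\,G_Px_{\bar P}|>\sqrt{\varepsilon k}$ contribute at most $(C/\varepsilon)^{Ck}e^{-k/2\varepsilon}$, which is negligible for small $\varepsilon$.

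Next we bound the contribution of one support. Integrate out the negative coordinates. For each player, with $G$ the relevant $k\times k$ block, there remains at most
$$e^{\varepsilon k}\int\varphi_{\varepsilon^2}(t\mathbf 1-\sqrt b\,Gx)\,e^{-\varepsilon|x|^2/2}dx\le e^{\varepsilon k}\det(bG^TG+\varepsilon^3)^{-1/2}.$$
The logarithm of the determinant has mean at least $k\log b-k-o(k)$. It is $C(\varepsilon)$-Lipschitz in the unit-variance entries, so deviations of order $k$ have probability $e^{-ck^2}$. With high probability, every support therefore contributes at most $e^{k(1+3\varepsilon)}$ to (13).

It follows that at least $e^{k(V-5\eta-4\varepsilon)}$ supports carry a point of $\mathcal T$ which solves (1) up to $C\sqrt{\varepsilon k}$. Proposition 7 applies with $\omega(\delta)=\sum_Pa_P\mu_P([-2\delta,2\delta])$. This proves the lower bound on $\mathcal N_k$.

For the upper bound, all equilibria have $|t_P|\le C$ and $|z_P|^2\le Ck$, except with exponentially small probability. The admissible pairs $(t,\mu)$ obeying these bounds form a weakly compact set. Finitely many of the neighbourhoods in Proposition 3 cover it, and for large $k$ they contain all equilibria. This proves the first limit.

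To obtain (4), note that the number of supports of size below $\delta N_1$ has exponential rate tending to zero with $\delta$. For larger sizes we apply the upper bound along convergent subsequences of $k/N_1$. Its failure probability is exponentially small, so we may sum over $k$. The lower bound follows by choosing a single $k$, together with $\mathcal N\ge1$. Convergence in mean follows from $\mathcal N\le2^{N_1+N_2}$. ∎

## IV. Discussion of the results

### A. The replica-symmetric and annealed expressions

By (12), only measures without atoms matter in $\Sigma$. For these we may take $h=\beta\mathbf 1\{z>0\}$ in (2), as a limit of continuous functions, and then $\mu$ drops out. Restricting (3) to $r=0$ gives
$$\Sigma\le\sup_t\ \inf_{q\in[0,1)^2}\ \sup_{\hat q\ge0}\ \sum_P\Big[\inf_{\beta,\lambda}\Big\{a_P\,\mathbb E\log L_P-\beta+\frac\lambda2\Big\}-\frac{(1-q_P)\hat q_P}2\Big]-1. \tag{14}$$
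Here, with independent $w\sim N(0,q_{\bar P})$ and $\hat w\sim N(0,\hat q_P)$,
$$L_P=\int_{-\infty}^{t_P}\varphi_{1-q_{\bar P}}(u-w)\,du+e^\beta\varphi_{1-q_{\bar P}}(t_P-w)\int_0^\infty e^{x\hat w-\lambda x^2/2}dx .$$
This is the replica-symmetric functional of [4] at $\kappa=0$, written for rectangular games, a fixed support size and Euclidean normalization.

The annealed entropy is elementary. On a fixed support the direction of $x$ is uniform, $t$ is $N(0,1/k)$, and the other payoffs are independent standard Gaussians. The growth rate of $\mathbb E\mathcal N$ is therefore
$$S_{\rm ann}(\varrho)=\max_{p,t}\,p\,[s(1/p,t_1)+s(\varrho/p,t_2)],$$
$$s(a,t)=aH(1/a)+(a-1)\log\int_{-\infty}^t\varphi_1-\frac{t^2}2-\log2,$$
where $H$ is the binary entropy.

**Corollary 8.** *For every $\varrho\in[1,\infty)$ we have $S(\varrho)<S_{\rm ann}(\varrho)$.*

*Proof.* The maximizers of the annealed expression form a compact set with $0<p<1$. Indeed $\max_ts(a,t)\to\infty$ as $a\to\infty$, so the maximum is positive, and $H$ has infinite slope at $1$. Away from this set, (12) already gives a strict inequality.

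Near a maximizer take $q_1=q_2=q\le\frac12$. The choice $\lambda=\sqrt{\hat q}$, $\beta=0$ shows that the bracket in (14) tends uniformly to $-\infty$ as $\hat q\to\infty$. We may thus restrict $\hat q$ to a compact interval.

There take $\lambda=1+\hat q$ and the annealed value of $\beta$. Then $\mathbb EL_P$ does not depend on $(q,\hat q)$, and the bound equals the annealed value plus
$$\sum_P\Big[a_P\big(\mathbb E\log L_P-\log\mathbb EL_P\big)+\tfrac12q\hat q_P\Big].$$
The derivative of $\mathbb E\log L_P$ in $\hat q_P$ is $-\frac12\mathbb E\langle x\rangle^2\le-c$. For small $q>0$ the maximum is therefore at $\hat q=0$. There the sum is negative by the strict Jensen inequality, locally uniformly in $(p,t)$. ∎

In particular the McLennan–Berg mean exceeds the number of equilibria of a typical square game by an exponential factor.

### B. The statistical properties of the equilibria

Suppose that $\Sigma>0$. Apply Proposition 3 to the points outside a neighbourhood of the maximizers of $V$, and use compactness as above. With high probability, all but an exponentially small fraction of the NE of support size $k$ have their payoff levels and empirical laws in that neighbourhood.

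The positive part of a maximizing $\mu_P$ thus describes the strategy strengths. Its negative part describes how far the unused strategies fall short of the equilibrium payoff. If the maximizer is unique, almost all of these equilibria share the same distributions.

## V. Summary and outlook

For independent Gaussian payoffs and every aspect ratio, the entropy of Nash equilibria converges to the value (4). It is bounded by the replica-symmetric expression (14) and lies strictly below the annealed entropy.

We have not evaluated (4), nor derived a positive lower bound from it. The replica-symmetry conjecture of [4], at $\kappa=0$, is now a deterministic question about the optimum in (3). Uniqueness of the maximizing $(t,\mu)$ is also open. For correlated payoffs, mixed overlaps between $x$ and $\xi$ appear, and the argument would need matrix-valued paths and a stronger form of Lemma 4.

## Appendix A: The perturbation

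### 1. Its size

The norm of a Gaussian tensor of degree $j$ in dimension $O(k)$, viewed as a multilinear form, has mean at most $Cj\sqrt k$ and Gaussian tails. Hence $\mathcal H_c$ and its first two derivatives, as a function of $x/\sqrt k$ and $\xi/\sqrt k$, are bounded by $Cs_k\sqrt k$. The exceptional event has exponentially small probability and does not affect the expectations considered here.

Since $s_k\sqrt k=o(k)$, the estimate (5) and the variance bound persist. With respect to the fields $f_P$, the gradient of $\mathcal H_c$ is $O(s_k)$ and its Laplacian is $O(s_k\sqrt k)$. The additional terms in $\partial_\tau F$ are therefore $O(s_k/\sqrt k)$, as claimed in (8).

In the cavity calculation use the same tensors for all sizes, and expand the perturbation around its cavity value. There are three contributions.

- The first-order term in $\Delta_P$ is conditionally centred Gaussian with variance $O(s_k^2/k)$.
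- The derivatives along new coordinates involve only new tensor entries. They are conditionally centred Gaussian with variance $O(s_k^2)$, and are multiplied by $O((1+|\xi_{\rm new}|)/\sqrt k)$.
- Changes of normalization and the Taylor remainder are $O\big(s_k(1+|\Delta|^2+|\xi_{\rm new}|^2)/\sqrt k\big)$.

Off the exceptional event, the exponential of the total tends to $1$ in every $L^p$ under the averaged cavity measure. The other cavity factors and their logarithms have bounded moments by (5). So the change in the perturbation affects neither (11) nor bounded Gibbs averages in the limit.

### 2. Proof of Lemma 2

Let $\delta=k^{-1/8}$ and
$$Y_\pm=\log\big\langle\exp\big[\pm2^{-j}\delta s_k(H_j-\mathbb E\langle H_j\rangle)\big]\big\rangle .$$
The means of $Y_\pm$ are non-negative and add up to the second difference. Their standard deviations are $O(\sqrt k)$. Jensen's inequality gives
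$$2^{-j}\delta s_k\big\langle|H_j-\mathbb E\langle H_j\rangle|\big\rangle\le\log2+|Y_+|+|Y_-| .$$
Hence $\mathbb E\langle|H_j-\mathbb E\langle H_j\rangle|\rangle=o(s_k)$.

For $j=1,2$ this says that the self-overlaps concentrate. For $j\ge3$, multiply by a bounded function of the overlaps and integrate by parts in the tensor, on which the overlaps do not depend. This gives the Ghirlanda–Guerra identities for the $j$th monomial. In the limit they hold for all monomials, and hence jointly for the four arrays. By (5) the cutoff $\chi$ only rescales $\hat R_P$.

We now use Panchenko's theorems on bounded, weakly exchangeable, positive semidefinite arrays with constant diagonal that jointly satisfy these identities. Their entries are non-negative and their sum is ultrametric. The law of the sum is determined by, and continuous in, the law of one entry, with cascades giving the finitely supported cases [14, Ch. 2]. Each array is a non-decreasing Lipschitz function of the sum [18]. Composing these functions with the quantile function of the sum gives $\theta$. ∎

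## Appendix B: Concavity

Lemma 4 is a counterpart of the convexity used in [13]. We derive it from a Brascamp–Lieb inequality with a matrix weight, of the type studied in [19].

**Lemma 9.** *On a finite set let $H=H^{\rm G}+H^{\rm N}$. Here $H^{\rm G}$ is centred Gaussian with covariance $Q$, and $H^{\rm N}$ is a linear function of an independent vector with a smooth positive log-concave density. Suppose that a transitive group preserves the law of $H^{\rm N}$. Then $\mathbb E\log\sum e^H$ is concave on the cone of invariant covariances $Q$.*

*Proof.* Take $H^{\rm G}=\sqrt{1-s}\,H_0+\sqrt s\,H_1$ with $0<s<1$, where $H_0,H_1$ are independent and have invariant covariances. Write $H=\sum_jy_jA_j$, where the $A_j$ are functions on the set and $y$ has density $e^{-U}$. The coordinates of $y$ that belong to $H^{\rm G}$ are standard Gaussian.

Let Cov denote the Gibbs covariance, and $\tilde f=f-\langle f\rangle$. On functions of $y$ and of the state, taken modulo functions of $y$ alone, use the scalar product $(f,f')=\mathbb E\operatorname{Cov}(f,f')$. With a dot denoting $d/ds$, Gaussian integration by parts gives
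$$\frac{d^2}{ds^2}\mathbb E\log\sum e^H=\|\dot H\|^2+\mathbb E\langle\ddot H\rangle=\|\dot H\|^2-\sum_j\|\partial_j\dot H\|^2. \tag{B1}$$

The adjoint of $\partial_j$ is $\partial_j^*f=-\partial_jf+(\partial_jU)f-\tilde A_j\tilde f$, and
$$[\partial_i,\partial_j^*]f=(\partial_{ij}U)f+\operatorname{Cov}(A_i,A_j)f+\operatorname{Cov}(A_i,f)A_j .$$
Let $g$ be smooth with compact support. Put $g_j=\partial_jg$ and $\mathcal Lg=\sum_j\partial_j^*g_j$. The commutator formula gives
$$\|\mathcal Lg\|^2=\sum_{ij}\|\partial_{ij}g\|^2+\mathbb E\sum_{ij}\partial_{ij}U\operatorname{Cov}(g_i,g_j)+\frac12\mathbb E\Big\langle\Big(\sum_j(\tilde A_j\tilde g_j'+\tilde A_j'\tilde g_j)\Big)^2\Big\rangle .$$
As $U$ is convex, this is at least the sum of $\|g_j\|^2$ over the coordinates of $H^{\rm G}$. Since $\dot H$ depends only on these coordinates,
$$2(\dot H,\mathcal Lg)-\|\mathcal Lg\|^2\le\sum_j\|\partial_j\dot H\|^2 . \tag{B2}$$

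A function orthogonal to every $\mathcal Lg$ solves $\mathcal Lf=0$ and is smooth by ellipticity. Testing against $f$ times the square of a wide cutoff shows that it does not depend on $y$. So the closure of the range of $\mathcal L$ is the orthogonal complement of the functions $f_0$ of the state alone.

By transitivity the averaged Gibbs measure is uniform for every $s$. Hence $(\dot H,f_0)=\frac d{ds}\mathbb E\langle f_0\rangle=0$. We may thus let $\mathcal Lg\to\dot H$ in (B2), and (B1) is non-positive. ∎

*Proof of Lemma 4.* Put $v=1-q^r$. Both $|u|^2$ and $|x|^2$ are constant on $\mathcal O_P$. Up to terms affine in $\hat q$, the recursion (C1) therefore starts from
$$-\frac{|w|^2}{2v}+\log\sum_{\mathcal O_P}e^{u\cdot w/v+x\cdot\hat w}.$$
Consider a step with parameter $\zeta_l$ in which $w$ has an increment of variance $\Delta$. Completing the square replaces $v$ by $v'=v+\zeta_l\Delta$. It also replaces $w/v$ by $w/v'$ plus a centred Gaussian of variance $\Delta/(vv')$, and adds a constant independent of $\hat q$. So the quadratic term can be removed at the price of changing the variances of the linear field on $u$.

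Now replace the cascade by a finite tree with $n_l$ children at level $l$. Give each node of level $l$ the weight $(n_lE)^{-1/\zeta_l}$, with independent standard exponential variables $E$. The density of $\log E$ is smooth, positive and log-concave. Tree automorphisms and coordinate permutations act transitively on pairs consisting of a leaf and a word. Lemma 9 gives concavity in $\hat q$ for the finite tree.

If $\mathbb EY^\zeta<\infty$, the tail of $E^{-1/\zeta}Y$ is bounded by, and asymptotic to, $y^{-\zeta}\,\mathbb EY^\zeta$. Hence $\sum_{i\le n}(nE_i)^{-1/\zeta}Y_i$ converges in law to $(\mathbb EY^\zeta)^{1/\zeta}$ times a fixed stable variable. The mean logarithm and the moments of order below $\zeta$ converge as well. Letting $n_1,\dots,n_r\to\infty$ in this order recovers (C1) up to an additive constant, and preserves concavity. ∎

## Appendix C: Proof of Lemma 6

We drop the index $P$. Let $Tz$ be the representative of the cell of $z$, and let $\mu'$ be the law of the letter. For $c\ge0$ define
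$$\Psi'_c=\inf_{h'}\Big\{\mathcal C\Big[e^{c(w^2+\hat w^2)}\sum_{\rm letters}\iota\,e^{h'}K\Big]-\mu'(h')\Big\}.$$

*From words to letters.* We follow the duality argument of [20], using only letters of positive mass. For a vector $\mathbf n$ of letter counts, let $f(\mathbf n)$ be $\mathcal C$ of the sum of $\prod_i\iota K(z_i)$ over its arrangements.

Concatenation and (C1) show that $f$ is superadditive, and it grows at most linearly. So $f(\mathbf n)/|\mathbf n|$ converges, in the interior of the simplex, to a concave function $\bar f$ of the frequencies. The upper semicontinuous extension of $\bar f$ bounds $f(\mathbf n)/|\mathbf n|$ from above.

There are polynomially many count vectors of a given length. By (C1) and Gaussian concentration, the corresponding logarithms fluctuate by $O(\sqrt{|\mathbf n|})$ in every $L^p$. Summing over them and using additivity gives
$$\mathcal C\Big[\sum_{\rm letters}\iota\,e^{h'}K\Big]\le\sup_{\mu''}\{\bar f(\mu'')+\mu''(h')\}.$$
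Taking $-h'$ to be a supergradient of $\bar f$ at $\mu'$, we obtain $\Psi_0'\le\bar f(\mu')$.

The distinguished coordinate contributes only $O(1)$, because the $x$-dependent factor of $K$ has $\mathcal C=0$. The left side of Lemma 6 therefore has lower limit at least $a\Psi_0'$ as $d\to\infty$.

*From letters to $\mu$.* Put $e=|z-Tz|$. For any $\Theta\ge1$,
$$\log K(z)\le\log K(Tz)+\Theta e^2+c\,(1+|Tz|^2+w^2+\hat w^2),\qquad c=C/\Theta .$$
In (2) choose $h$ so that
$$h(z)-\frac\lambda2x^2=h'(\text{cell of }z)-(\Theta+1)e^2-c(1+|Tz|^2)+\mathbf 1\{|z|>L\}\log\iota .$$
For small $\lambda$, this $h$ is bounded above and has finitely many discontinuities. Since $\mu$ has no atoms and a finite second moment, we may approximate $h$ by bounded continuous functions, almost everywhere and in $L^1(\mu)$. Letting $\lambda\to0$ gives
$$\Psi/a\le\Psi'_c+(\Theta+1)\mu(e^2)+C/\Theta+\mu(|z|>L)\log(1/\iota).$$

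The function $\Psi'_c$ is convex in $c$. For a fixed small $c_0$, the choice $h'=-C|Tz|^2$ bounds $\Psi'_{c_0}$ uniformly in $\iota$ and $L$. Thus $\Psi_c'\le(1-c/c_0)\Psi_0'+Cc$. Taking $\Theta$ large, then $\iota$ small, then $L$ large proves the lemma. ∎

## Appendix D: From approximate to exact equilibria

We reveal the matrices in stages of decreasing variance, in the spirit of Kim and Roche [21]. At each stage we keep the supports whose error can be corrected. A few artificial equations are carried along and used at the end to regularize the Jacobian.

### 1. A selection lemma

The proof below is modelled on Neveu's proof of hypercontractivity [22].

**Lemma 10.** *Let $E_\sigma$ be finitely many events of probabilities $p_\sigma>0$ for a standard Gaussian vector. Suppose that $E_\sigma$ depends only on an orthogonal projection $\Pi_\sigma$ of the vector. Assume $\|\sum_\sigma w_\sigma\Pi_\sigma\|\le1/10$ for every probability vector $w$ with $\max w_\sigma\le1/\Lambda$. If $Z_0=\sum_\sigma p_\sigma^{5/4}\ge k\Lambda$, then at least $Z_0/k$ of the events occur, with probability at least $1-1/k$.*

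*Proof.* Reveal the vector as a Brownian motion on $[0,1]$. Let $p_\sigma(\tau)$ be the conditional probabilities, and put $\beta=5/4$, $Z=\sum p_\sigma(\tau)^\beta$ and $w_\sigma=p_\sigma^\beta/Z$.

The gradient $g_\sigma$ of $\log p_\sigma$ lies in the range of $\Pi_\sigma$. While $Z\ge\Lambda$ we have $w_\sigma\le1/\Lambda$, so by Cauchy–Schwarz $|\sum w_\sigma g_\sigma|^2\le\frac1{10}\sum w_\sigma|g_\sigma|^2$. By Itô's formula the drift of $1/Z$ is then
$$\frac1Z\Big[\beta^2\Big|\sum w_\sigma g_\sigma\Big|^2-\frac{\beta(\beta-1)}2\sum w_\sigma|g_\sigma|^2\Big]\le0 .$$
The maximal inequality shows that $Z$ reaches $Z_0/k$ with probability at most $1/k$. At time one, $Z$ is the number of events that occur. ∎

### 2. Preparation

Let $\eta<V/8$. We choose small positive constants $c_0,\vartheta,s_0,\delta,\gamma$ in this order. Put $m=\lfloor\vartheta k/\log k\rfloor$ and $s_{\ell+1}=s_\ell^{1.1}$. Let $\ell_*=O(\log\log k)$ be the first index with $s_*:=s_{\ell_*}\le k^{-200}$.

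Append to $G_P$ an independent matrix $B_P$ of $m$ rows with the same entry law, and add the equations $B_Px_{\bar P}=0$. Decompose each enlarged matrix as
$$\mathbf G=\mathbf G^{(0)}+\delta\sum_{\ell<\ell_*}s_\ell H_\ell ,$$
where the $H_\ell$ are independent with $N(0,1/k)$ entries. Let $\mathbf G^{(\ell)}$ be the partial sums. With high probability all these matrices have norm at most $C$.

Apply the hypothesis of Proposition 7 to the original rows of $\mathbf G^{(0)}$, rescaled to standard variance. Move every coordinate in $[-\delta,\delta]$ out to $\pm\delta$, keeping its sign. The total error in (1) is then at most $C\delta s_0^2\sqrt k$, provided $\omega(\delta)$ and $\gamma$ are small enough.

We next pass to a subfamily that is spread out. Let $\hat x_P=x_P/|x_P|$. For vectors $y_1,y_2$ in the unit balls, let $\mathcal F(y)$ be the set of supports with $\hat x_P\cdot y_P\ge|y_P|^2$ for both players. Choose $y$ maximizing
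$$\log|\mathcal F(y)|+\eta k(|y_1|^2+|y_2|^2).$$
Then $|\mathcal F(y)|\ge e^{k(V-\gamma-2\eta)}$. Let $v\perp y_P$ be a unit vector. Comparison with $y_P\pm\rho v$ shows that at most a fraction $2e^{-\eta\rho^2k}$ of $\mathcal F(y)$ has $|v\cdot\hat x_P|\ge\rho$.

Let $e_P$ be a unit vector in the direction of $y_P$, arbitrary if $y_P=0$. Write $x^\perp$ for the component orthogonal to it. Few supports have $|\hat x_P^\perp|<c_0$. Indeed, two of them with the same sign of $x_P\cdot e_P$ have $x_P$ and $u_{\bar P}$ within $Cc_0\sqrt k$ of each other. They therefore differ in at most $C(\omega(\sqrt{c_0})+\gamma+c_0)k$ places, so for small $c_0$ there are at most $e^{kV/2}$ such supports. Discard them.

Discard also the supports whose squared error in the added equations exceeds $4m$ for some player. These rows are independent of the family, so with high probability this removes less than half of it. Call the remaining family $\mathcal F_0$, and put $\Lambda=|\mathcal F_0|e^{-\eta c_0^2k/100}$.

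Take $\rho=c_0/6$ above. For every probability vector on $\mathcal F_0$ with entries at most $1/\Lambda$, we obtain
$$\Big\|\sum_\sigma w_\sigma\frac{x_P^\perp(x_P^\perp)^T}{|x_P^\perp|^2}\Big\|\le\frac1{25}+o(1)\le\frac1{10}. \tag{D1}$$
The constant $1/25$ leaves room to move each coordinate by up to $\delta/2$.

### 3. One stage of the correction

Write $s=s_\ell$ and $H=H_\ell$. Suppose that every support in $\mathcal F_\ell$ has a point whose error vector $\mathbf r$ for $\mathbf G^{(\ell)}$ satisfies, for both players,
$$|\mathbf r|^2\le\delta^2s^2(3m+s^{1/5}k). \tag{D2}$$
This holds for $\ell=0$.

For a fixed support and fixed $t$, the equations of player $P$ are affine in $N_P$ unknowns. These are the positive coordinates of $z_{\bar P}$ and the negative coordinates of $z_P$. Let $J$ be their $(N_P+m)\times N_P$ matrix. Let $\Pi$ project onto its cokernel together with its left singular vectors of singular value below $\sqrt s$. Let $J^+$ invert $J$ on the complement, so that $\|J^+\|\le s^{-1/2}$.

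Szarek [23] proved that the $j$th smallest singular value of a $k\times k$ matrix with $N(0,1/k)$ entries is below $yj/k$ with probability at most $(Cy)^{j^2}$. Outside its $k\times k$ Gaussian block, $J$ has an identity block for the negative coordinates. A union bound therefore gives, for all supports and stages,
$$m\le D:=\operatorname{rank}\Pi\le m+C(\sqrt s\,k+\sqrt k).$$

Put $g=\mathbf r/(\delta s)+Hx$. Suppose that
$$|\Pi g|\le s^{0.1}\sqrt D,\qquad\operatorname{dist}\big(sJ^+g,[-s^{1/4},s^{1/4}]^{N_P}\big)\le s^2\sqrt k . \tag{D3}$$
Subtract from the unknowns $\delta$ times the nearest point of this cube. The error for $\mathbf G^{(\ell+1)}$ is then at most $\delta(s^{1.1}\sqrt D+Cs^{1.25}\sqrt k)$, which implies (D2) at the next stage. Over all stages, each coordinate moves by at most $\delta\sum s_\ell^{1/4}\le\delta/2$.

To estimate the probability of (D3), let $\mathcal K$ be the set of $g$ satisfying its second condition with both the cube and the distance halved. This set is convex and symmetric, and membership does not depend on $\Pi g$.

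A centred Gaussian vector with covariance at most $3\,\mathrm{Id}$ lies in $\mathcal K$ with probability at least $1-1/k$. Indeed, the mean square of the distance is at most $N_Pe^{-c/\sqrt s}$. For $s<k^{-1/4}$ we use Markov's inequality. For larger $s$ we use Gaussian concentration, with Lipschitz constant $C\sqrt s$.

First reveal $He$, where $e=e_{\bar P}$, and put $g_0=(x\cdot e)He$. With probability $1-O(1/k)$, at least half of $\mathcal F_\ell$ has $g_0\in\mathcal K$ and $|\Pi g_0|^2\le6D$ for both players. For such a support, (D3) follows from
$$Hx^\perp+\mathbf r/(\delta s)+\Pi g_0\in\mathcal K\cap\{|\Pi\,\cdot|\le s^{0.1}\sqrt D\}.$$

The vector $Hx^\perp$ is isotropic Gaussian, with coordinate variance between $c_0^2/4$ and $3$. The set on the right is symmetric and has probability at least $\frac12(cs^{0.1})^D$. Shifting a symmetric set by a vector $v$ lowers its probability by at most a factor $e^{-C|v|^2}$. Both players therefore succeed with probability
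$$p_\sigma\ge\Big(\frac{s_{\ell+1}}{s_\ell}\Big)^{2m}\exp\big[-C(m+s^{1/5}k+\sqrt k\log k)\big].$$

The success event depends on the unrevealed noise only through the two vectors $Hx^\perp$. By (D1), Lemma 10 applies to it. Iterating, and using $m\ell_*=o(k)$, we find with high probability
$$|\mathcal F_{\ell_*}|\ge|\mathcal F_0|\,s_*^{2.5m}\exp[-Cs_0^{1/5}k-o(k)]. \tag{D4}$$
Here $s_*^{2.5m}\ge e^{-550\vartheta k}$. For small $\vartheta$ and $s_0$ the total loss is thus below $e^{\eta c_0^2k/200}$, so the size condition of Lemma 10 holds at every stage.

### 4. Exact solutions

For a support and a player, let $T$ be the following $(k-1+m)\times k$ matrix. Take the $k\times k$ block of $G_P$, project out $\mathbf 1$, and append the corresponding columns of $B_P$. Every surviving support has $|Tx|\le Cs_*|x|$ for both players.

Given $\mathbf G^{(0)}$, the two matrices $T$ are independent, with independent Gaussian entries of standard deviation at least $\delta s_0/\sqrt k$. Suppose that $T$ has $j\in\{1,2\}$ singular values below $y$. Then some $j$ columns each lie within $\sqrt k\,y$ of the span of the remaining columns, which has codimension at least $m$. This has probability at most $k^j(k^2y)^{jm}$.

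Consider the members of $\mathcal F_0$ that survive and, for some player, have two singular values below $s_*^{0.9}$. Their expected number is at most $|\mathcal F_0|\,k^{7m}s_*^{2.8m}$. This is negligible compared with (D4), since $k^{7m}s_*^{0.3m}\le e^{-53\vartheta k+o(k)}$ and $s_0$ is chosen after $\vartheta$. We discard these supports.

Now put $\tilde G_P=G_P+k^{-3}H_PB_P$, with fresh standard Gaussian $N_P\times m$ matrices $H_P$. Given $H_P$, the columns of $\tilde G_P$ are independent with covariance $(\mathrm{Id}+k^{-6}H_PH_P^T)/k$. By Pinsker's inequality, the law of $\tilde G$ is within $o(1)$ of that of $G$ in total variation. It suffices to find exact equilibria of $\tilde G$.

The projected block of $\tilde G_P$ is $\tilde T=[\mathrm{Id},\,k^{-3}H']\,T$, with $H'$ standard Gaussian. Let the columns of $O$ be an orthonormal basis of the top $k-1$ left singular directions of $T$. Split its rows into $O_1$ and $O_2$ as in the definition of $T$, and choose the basis so that $O_2$ has orthogonal columns. Then $X=O_1+k^{-3}H'O_2$ is a square matrix with independent columns.

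Suppose that $|Xv|\le k^{-6}$ for a unit vector $v$. As $\|k^{-3}H'\|\le k^{-2}$ with high probability, $|O_1v|\le2k^{-2}$. So $|v_i|\ge1/(2\sqrt k)$ for some $i$ whose column in $O_2$ has length at least $\frac12$. The $i$th column of $X$ then lies within $2k^{-5.5}$ of the span of the others. That column carries isotropic noise of standard deviation at least $k^{-3}/2$. A union bound over $i$ shows that this has probability $O(k^{-1.5})$.

With high probability, at least half of the remaining supports therefore have all $k-1$ singular values of both matrices $\tilde T$ above $k^{-6}s_*^{0.9}$. Since $|\tilde Tx|\le Cs_*\sqrt k$, the kernel of $\tilde T$ contains a vector $\tilde x$ with
$$|\tilde x-x|\le Ck^{6.5}s_*^{0.1}=o(1).$$
The vector $\tilde G_P\tilde x$ is exactly constant on $I_P$, and it is within $o(1)$ of $u_P$. All coordinates of $z$ have modulus at least $\delta/2$, so all the inequalities hold strictly.

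Each of these supports carries an exact Nash equilibrium. Their number is at least $e^{k(V-4\eta)}$, and $\eta$ was arbitrary. This proves Proposition 7. ∎
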